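# A $\sqrt d$ Threshold for Newton Steps on Gaussian Convolutions with Exact Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel method of Jambulapati, Sidford and Tian [JST24] solves regularized Newton systems for the Gaussian convolution of a Lipschitz convex function on $\mathbb R^d$. A system with condition parameter $\kappa$ and relative accuracy $\eta$ costs it $\widetilde O(\kappa^2/\eta^2)$ stochastic subgradients. We ask how much exact subgradients can save.

Assume $\min\{d,\kappa^2\}\ge C\log(\kappa/\eta)$ for a universal constant $C$. We prove that one Hessian-vector product, with error measured relative to the regularized curvature of the input vector, has query complexity $\widetilde\Theta(\kappa\min\{\kappa,\sqrt d\}/\eta^2)$. For $\eta$ below a universal constant, we prove that a Newton system requires $\Omega(\min\{\kappa^2,d\}/\eta^2)$ queries. Hence the rate of [JST24] is optimal up to logarithms for $\kappa\le\sqrt d$, the range in which their method gives a parallel speedup. Beyond this range, a sequential solver achieves $\widetilde O(\sqrt d\,\kappa/\eta^2)$.

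The lower bounds hold for randomized, fully adaptive algorithms that see exact values and subdifferentials, and they can exceed $d$ by any polynomial factor. They come from random polyhedral functions whose exact oracle behaves like a censored statistical experiment.

## 1 Introduction

Consider taking a Newton step on a smoothed version of a nonsmooth function. Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, and let $f_\rho(x):=\mathbb E f(x+\rho\xi)$, with $\xi\sim\mathcal N(0,\mathbf I)$, be its Gaussian convolution. For a regularization level $\lambda>0$, write
$$\mathbf H:=\nabla^2f_\rho(0),\qquad \mathbf K:=\mathbf H+\lambda\mathbf I,\qquad \kappa:=\frac{L}{\lambda\rho}.$$
The condition number of $\mathbf K$ is at most $1+\kappa$. We assume $\kappa\ge2$ throughout. (In [JST24], the letter $\kappa$ denotes a different quantity.)

Gaussian convolution underlies a line of parallel algorithms for nonsmooth optimization [DBW12, BJL+19, CJJ+23]. The method of [JST24] showed that the regularized Hessian is stable on small balls. It used this to reduce optimization over such a ball to a few Newton systems, obtaining query and computational depth $\widetilde O(d^{1/3}\epsilon^{-2/3})$ for accuracy $\epsilon$. Its inner loop involves the following two tasks. In each, $\eta\in(0,1]$ and the algorithm must succeed with probability at least $2/3$.

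**Problem 1 (Hessian-vector product).** Given $u$, output $y$ with $\|y-\mathbf Hu\|\le\eta\sqrt\lambda\,\|u\|_{\mathbf K}$.

**Problem 2 (Newton system).** Given $b$, output $x$ with $\|x-\mathbf K^{-1}b\|_{\mathbf K}\le\eta\|\mathbf K^{-1}b\|_{\mathbf K}$.

The tolerance in Problem 1 is the Euclidean accuracy that guarantees $\|y-\mathbf Hu\|_{\mathbf K^{-1}}\le\eta\|u\|_{\mathbf K}$ when all one knows is $\mathbf K\succeq\lambda\mathbf I$.

For a subgradient oracle $g$, the vector $\rho^{-1}\langle\xi,u\rangle g(\rho\xi)$ is an unbiased estimate of $\mathbf Hu$. With this estimator, the techniques of [JST24, Section 3] solve both problems using $\widetilde O(\kappa^2/\eta^2)$ queries. That analysis allows $g$ to be noisy.

When $g$ is exact, there are good reasons to expect much more. If $f$ agrees with a quadratic on the bulk of the Gaussian, two queries give a Hessian-vector product, and conjugate gradients solves Problem 2 with $O(\sqrt\kappa\log\frac2\eta)$ queries. For general $f$, cutting plane methods minimize $f$ itself with $\widetilde O(d)$ queries [Vai96].

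Existing lower bounds do not rule out such savings. Those for stochastic optimization [ABRW12] rely on oracle noise. Those for exact nonsmooth optimization [NY83] stop at $\widetilde O(d)$, and those for matrix-vector algorithms [BHSW20, DEM26] stop at $d$. The question of this paper is therefore whether exactness and convexity can improve on $\kappa^2/\eta^2$, and by how much.

**Our results.** The answer changes at $\kappa=\sqrt d$. Below, $C$ is a sufficiently large universal constant, and $c,\eta_0$ are sufficiently small ones. We first settle Problem 1 up to logarithmic factors.

**Theorem 1.** *Problem 1 can be solved with $\widetilde O(\kappa\min\{\kappa,\sqrt d\}/\eta^2)$ exact subgradient queries in $O(\log\kappa)$ rounds. If $\min\{d,\kappa^2\}\ge C\log(\kappa/\eta)$, then every algorithm for Problem 1 needs*
$$\Omega\big(\kappa\min\{\kappa,\sqrt d\}/\eta^2\big)$$
*queries, regardless of its number of rounds.*

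A Newton solver need not compute Hessian-vector products, so Problem 2 requires its own lower bound.

**Theorem 2.** *Problem 2 can be solved with $\widetilde O(\kappa\min\{\kappa,\sqrt d\}/\eta^2)$ exact subgradient queries. If $\eta\le\eta_0$ and $\min\{d,\kappa^2\}\ge C\log(\kappa/\eta)$, then every algorithm for Problem 2 needs*
$$\Omega\big(\min\{\kappa^2,d\}/\eta^2\big)$$
*queries, regardless of its number of rounds.*

For a $1$-Lipschitz function on the unit ball, the parameters of [JST24] give $\kappa=\widetilde\Theta(d^{-1/6}\epsilon^{-2/3})$. Their method gives a parallel speedup for $d^{-1}\lesssim\epsilon\lesssim d^{-1/4}$, which corresponds to $1\lesssim\kappa\lesssim\sqrt d$. In this range, their single batch of noisy queries is as efficient, up to logarithms, as any adaptive sequence of exact queries.

The same construction applies to the subroutine that their acceleration scheme calls. Following [JST24, Definition 3], a *$(\phi,\lambda,r)$-ball optimization oracle* for $f_\rho$, centered at the origin, minimizes $f_\rho(x)+\frac\lambda2\|x\|^2$ over $\|x\|\le r$ to expected error $\phi$.

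**Theorem 3.** *Suppose $r\le\rho$, $0<\phi\le c\lambda r^2$, and $C\log(\lambda\rho^2/\phi)\le\kappa^2\le d$. Then every implementation of a $(\phi,\lambda,r)$-ball optimization oracle for $f_\rho$ needs $\Omega(L^2/(\lambda\phi))$ exact queries to $f$.*

This matches [JST24, Proposition 5] up to logarithms. It also explains the $\epsilon^{-2}$ term in their total query complexity. Their scheme has $N=\widetilde\Theta(d^{1/3}\epsilon^{-2/3})$ outer iterations, uses $r=\widetilde\Theta(\rho)$, and requests accuracies down to $\phi=\widetilde\Theta(\lambda r^2/N)$. Let $\epsilon=d^{-a}$ for a fixed $a\in(\frac14,1)$. By Theorem 3, one call at the finest accuracy has worst-case cost $\widetilde\Omega(\kappa^2N)=\widetilde\Omega(\epsilon^{-2})$. So no better implementation of these oracles can remove that term, even when $\epsilon^{-2}\gg d$.

| Task | Upper bound from [JST24] | Our upper bound | Our lower bound |
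|---|---|---|---|
| Hessian-vector product | $\kappa^2/\eta^2$ | $\kappa\min\{\kappa,\sqrt d\}/\eta^2$ | $\kappa\min\{\kappa,\sqrt d\}/\eta^2$ |
| Newton system | $\kappa^2/\eta^2$ | $\kappa\min\{\kappa,\sqrt d\}/\eta^2$ | $\min\{\kappa^2,d\}/\eta^2$ |
| Ball oracle, $\kappa\le\sqrt d$ | $L^2/(\lambda\phi)$ | no change | $L^2/(\lambda\phi)$ |

*Table 1: Query complexity with an exact oracle, under the hypotheses of Theorems 1–3. Upper bounds omit logarithmic factors. Lower bounds lose only constants.*

**Remark 1 (Hessian approximation).** Suppose a positive semidefinite $\widehat{\mathbf H}$ is an $(\eta\lambda,\eta)$-approximation to $\mathbf H$ in the sense of [JST24, Definition 4]. That is, $\widehat{\mathbf H}\preceq e^\eta\mathbf H+\eta\lambda\mathbf I$, and the same holds with the two matrices exchanged. Then $e^{-\eta}\mathbf K\preceq\widehat{\mathbf H}+\lambda\mathbf I\preceq e^\eta\mathbf K$, so $(\widehat{\mathbf H}+\lambda\mathbf I)^{-1}b$ solves Problem 2 with accuracy $2\eta$. The lower bound of Theorem 2, at accuracy $2\eta$, therefore applies to computing $\widehat{\mathbf H}$.

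**Remark 2 (Scope).** These results concern computations on $f_\rho$. They are not lower bounds for minimizing $f$ by arbitrary methods. For $\kappa\gg\sqrt d$, the two bounds in Theorem 2 do not match, and our Newton solver is sequential.

**Paper organization.** Section 2 outlines the proofs and the earlier ideas they use. Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

**General notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_{\mathbf K}^2:=u^\top\mathbf Ku$. Tildes and $\lesssim$ hide factors polylogarithmic in $d$, $\kappa$ and the inverse accuracy.

**Query model.** Algorithms may be randomized and adaptive, may query any point of $\mathbb R^d$, and have unlimited computation. We count queries in the worst case. In the lower bounds, a query at $x$ returns $f(x)$ and the whole subdifferential $\partial f(x)$. The upper bounds use only a fixed measurable selection $g(x)\in\partial f(x)$.

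## 2 Technical overview

Replacing $f$ by $x\mapsto f(\rho x)/(L\rho)$ lets us assume
$$L=\rho=1,\qquad\lambda=1/\kappa.$$
In Theorem 3, this replaces $r$ by $r/\rho$ and $\phi$ by $\phi/(L\rho)$. We keep this normalization from now on. Gaussian integration by parts gives
$$\nabla f_1(x)=\mathbb E[f(x+\xi)\xi],\qquad \nabla^2f_1(x)=\mathbb E[f(x+\xi)(\xi\xi^\top-\mathbf I)]=\mathbb E[g(x+\xi)\xi^\top].\tag{1}$$
In particular, $0\preceq\mathbf H\preceq\mathbf I$.

### 2.1 Building the noise into the function

Our hard function is a maximum of exponentially many affine functions. The slopes are public. The intercepts are independent Gumbel variables, shifted according to a hidden vector $w$. All intercepts are drawn before the algorithm starts, so the oracle is exact.

Each query uncovers at most one new intercept and gives only upper bounds on the others. We show that changing one coordinate of $w$ by $\delta$ costs at most $\delta^2$ in relative entropy per query, wherever the query is placed.

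Convolution, on the other hand, averages over exponentially many affine pieces. The derivatives of $f_1$ are therefore exponentially close to their means, and the means are explicit enough to reveal $w$. Each of our three tasks then becomes at least as hard as estimating $w$.

The connection between Gumbel perturbations and log-partition functions is classical; see [dH84, PY11, HJ12]. Our information calculation is the likelihood calculation for censored exponential lifetimes, as in proportional hazards models [Cox72], followed by Assouad's method [Tsy09]. The closest precedent we know for exact-oracle bounds larger than $d$ on averages of convex functions is the work on quadrature in [KNP96]. For Problems 1 and 2, we must also control the curvature of the instance, because the permitted error depends on it.

### 2.2 Searching for changes in the gradient

Let $u$ be a unit vector, let $x$ be Gaussian, and let $y$ be the projection of $x$ onto $u^\perp$. Then $\langle x,u\rangle(g(x)-g(y))$ is unbiased for $\mathbf Hu$.

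When $u^\top\mathbf Hu$ is small, the difference $g(x)-g(y)$ can still be large on a rare event. This happens, for example, when a kink nearly parallel to $u$ separates $x$ from $y$. We oversample such events. Convexity forces a large difference to appear as an increase in the directional derivative along a random arc through $x$. This derivative is monotone after a linear correction, so randomized bisection can sample in proportion to its increments.

The result is an unbiased estimator with second moment $\widetilde O(\sqrt d)\|u\|_{\mathbf K}^2$. The estimator of [JST24] has the bound $\|u\|^2\le\kappa\|u\|^2_{\mathbf K}$. A related use of convexity, to limit the total variation of a gradient, appears in [LSV18].

## 3 Lower bounds from random polyhedral functions

We define the hard instances in Section 3.1, bound the information in a query in Section 3.2, and compute the smoothed derivatives in Section 3.3. Section 3.4 assembles the three lower bounds.

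### 3.1 The construction

Fix integers $k\ge1$ and $m=k+1\le d$, and parameters $\theta\in[0,\frac1{20}]$ and $\alpha\in(0,\frac1{500}]$. Let $T:=m^{-1/2}$. Our functions depend only on the first $m$ coordinates, which we write as $x=(t,z)\in\mathbb R\times\mathbb R^k$.

The affine pieces are indexed by pairs $\omega=(\sigma,v)$ with $v\in\{\pm1\}^k$. In the *two-sided family*, $\sigma$ ranges over $\{\pm1\}$. In the *one-sided family*, $\sigma=1$.

Draw $w$ uniformly from $\{\pm\alpha/\sqrt k\}^k$. Given $w$, draw independent exponential variables $E_\omega$ with rates $\nu_\omega:=\exp(\sigma\langle v,w\rangle)$. Define
$$f(t,z):=T\max_{\omega=(\sigma,v)}\big\{\theta\sigma t+\langle v,z\rangle-\log E_\omega\big\}.\tag{2}$$
Every slope has norm $T\sqrt{\theta^2+k}\le1$, so $f$ is convex and $1$-Lipschitz.

Let $q_\omega(x):=\exp(\theta\sigma t+\langle v,z\rangle)$, and set
$$\Phi(x):=T\log\sum_\omega\nu_\omega q_\omega(x),\qquad p_\omega(x):=\frac{\nu_\omega q_\omega(x)}{\sum_{\omega'}\nu_{\omega'}q_{\omega'}(x)}.$$
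Then
$$f(x)=-T\log\min_\omega\frac{E_\omega}{q_\omega(x)}=\Phi(x)-T\log U(x),\qquad U(x):=\min_\omega\frac{\nu_\omega E_\omega}{p_\omega(x)}.\tag{3}$$
For fixed $w$ and $x$, the variable $U(x)$ is exponential with rate $1$. Hence $\mathbb E[f\mid w]$ equals $\Phi$ plus a constant.

### 3.2 Information revealed by exact queries

**Lemma 1.** *Consider either family, and let $w,w'$ differ in one coordinate. For any algorithm making $n$ queries, the relative entropy between the laws of its transcript under $w$ and under $w'$ is at most $4n\alpha^2/k$.*

*Proof.* Condition on the algorithm's random seed. We strengthen the oracle so that it returns $(\omega,E_\omega)$ for every maximizing index in (2). This determines $f(x)$ and $\partial f(x)$.

Let $\mathcal S$ be the set of indices returned so far. We maintain the following invariant: there are thresholds $c_\omega\ge0$, determined by the transcript, such that the variables $E_\omega-c_\omega$ for $\omega\notin\mathcal S$ are conditionally independent exponentials with rates $\nu_\omega$. Initially $\mathcal S=\emptyset$ and all thresholds are zero.

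Consider a query $x$, and abbreviate $q_\omega=q_\omega(x)$. Say that clock $\omega$ rings at time $E_\omega/q_\omega$. By (3), the oracle returns the clocks that ring first. The earliest ringing time $\tau_0$ within $\mathcal S$ is already known, with $\tau_0=\infty$ if $\mathcal S$ is empty. A clock $\omega\notin\mathcal S$ has hazard rate
$$h_\omega(\tau)=\nu_\omega q_\omega\mathbf 1\{\tau>c_\omega/q_\omega\}.$$

Let $S(\tau):=\exp(-\int_0^\tau\sum_{\omega\notin\mathcal S}h_\omega)$. Up to a null event, there are two possible outcomes:

- One new clock $\omega$ rings first, at a time $\tau<\tau_0$. This has density $h_\omega(\tau)S(\tau)$.
- No new clock rings by time $\tau_0$. This has probability $S(\tau_0)$.

Let $\bar\tau\le\tau_0$ be the observed first ringing time. For each clock that remains unrevealed, replace $c_\omega$ by $\max\{c_\omega,q_\omega\bar\tau\}$. By memorylessness, this preserves the invariant.

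Under $w$, the conditional probability that $\omega$ is newly revealed is
$$\pi_\omega=\int_0^{\tau_0}h_\omega(\tau)S(\tau)\,d\tau=\mathbb E\int_0^{\bar\tau}h_\omega(\tau)\,d\tau,\qquad\text{and}\qquad\sum_\omega\pi_\omega\le1.$$
Under $w'$ with the same history, the hazards are $e^{\delta_\omega}h_\omega$, where $|\delta_\omega|=2\alpha/\sqrt k\le1$. The log-likelihood ratio of the outcome is therefore
$$\sum_{\omega\notin\mathcal S}\Big(-\delta_\omega\mathbf 1\{\omega\text{ is newly revealed}\}+(e^{\delta_\omega}-1)\int_0^{\bar\tau}h_\omega\Big).$$
Its expectation under $w$ is
$$\sum_\omega\pi_\omega(e^{\delta_\omega}-1-\delta_\omega)\le\frac{4\alpha^2}k.$$
The chain rule for relative entropy completes the proof. ∎

**Corollary 1.** *In either family, if an algorithm makes $n\le k/(32\alpha^2)$ queries and outputs $\widehat w$, then*
$$\Pr\big[\|\widehat w-w\|^2\ge\alpha^2/32\big]\ge0.35.$$

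*Proof.* By Lemma 1 and Pinsker's inequality, neighboring values of $w$ give transcripts at total variation distance at most $\frac14$. So each sign of $w$ is estimated incorrectly with probability at least $\frac38$.

Let $X\in[0,1]$ be the fraction of incorrect signs of $\widehat w$. Then
$$\tfrac38\le\mathbb EX\le\tfrac1{32}+\tfrac{31}{32}\Pr[X\ge\tfrac1{32}],$$
so $\Pr[X\ge\frac1{32}]\ge\frac{11}{31}>0.35$. Finally, $\|\widehat w-w\|^2\ge X\alpha^2$. ∎

### 3.3 Derivatives of the convolution

We first show that convolution removes almost all the randomness of the intercepts. Write $\Phi_1$ for the Gaussian convolution of $\Phi$.

**Lemma 2.** *There is a universal constant $C_0$ such that, in either family, for every fixed $w$ and every fixed $x^\circ$ with $\|x^\circ\|\le1$,*
$$\mathbb E\|\nabla f_1(x^\circ)-\nabla\Phi_1(x^\circ)\|^2+\mathbb E\|\nabla^2f_1(x^\circ)-\nabla^2\Phi_1(x^\circ)\|_F^2\le C_0T^2e^{-k/C_0}.$$

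*Proof.* For two points $x,x'$, let $\mathsf A(x,x'):=\sum_\omega\sqrt{p_\omega(x)p_\omega(x')}\le1$. For $a,b>0$,
$$\Pr[U(x)>a,\ U(x')>b]=\exp\Big(-a-b+\sum_\omega\min\{ap_\omega(x),bp_\omega(x')\}\Big).$$
The sum in the exponent lies between $0$ and $\sqrt{ab}\,\mathsf A(x,x')\le\frac{a+b}2$. Hoeffding's covariance identity, applied to $\log U(x)$ and $\log U(x')$, gives
$$\operatorname{Cov}(f(x),f(x'))=T^2\int_0^\infty\!\!\int_0^\infty\frac{\Pr[U(x)>a,\ U(x')>b]-e^{-a-b}}{ab}\,da\,db.$$
Using $e^y-1\le ye^y$, we obtain
$$0\le\operatorname{Cov}(f(x),f(x'))\le T^2\mathsf A(x,x')\Big(\int_0^\infty\frac{e^{-a/2}}{\sqrt a}\,da\Big)^2=2\pi T^2\mathsf A(x,x').\tag{4}$$

Now take $x=x^\circ+\xi$ and $x'=x^\circ+\xi'$, for independent standard Gaussians $\xi,\xi'$ in $\mathbb R^m$. Under $p(x)$ and conditionally on $\sigma$, the signs $v_i$ are independent with means $\tanh(z_i+\sigma w_i)$. It follows that
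$$\mathsf A(x,x')\le\sum_\sigma\prod_{i=1}^k\frac{\cosh\big(\frac{z_i+z_i'}2+\sigma w_i\big)}{\sqrt{\cosh(z_i+\sigma w_i)\cosh(z_i'+\sigma w_i)}}.$$
For fixed $\sigma$, the factors are independent and almost surely less than $1$. The mean of each factor is a continuous function of $z_i^\circ+\sigma w_i\in[-2,2]$. By compactness, it is at most $e^{-c'}$ for a universal $c'>0$. Thus $\mathbb E\mathsf A^2\le\mathbb E\mathsf A\le2e^{-c'k}$.

Let $P(\xi)$ be either $\xi$ or $\xi\xi^\top-\mathbf I$, so that $\mathbb E\|P(\xi)\|_F^2\le m(m+1)$. By (1), the corresponding mean squared error in the statement equals
$$\mathbb E_{\xi,\xi'}\big[\operatorname{Cov}(f(x),f(x'))\,\langle P(\xi),P(\xi')\rangle\big].$$
By (4) and Cauchy–Schwarz, this is at most $2\pi T^2\sqrt2\,e^{-c'k/2}\,m(m+1)$. The claim follows. ∎

Define $c_0:=\mathbb E\operatorname{sech}^2G$, where $G\sim\mathcal N(0,1)$. Since $\operatorname{sech}^2y\ge e^{-y^2}$, we have $\frac12\le c_0\le1$. The next lemma locates $w$ in the off-diagonal block of the Hessian.

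**Lemma 3.** *There is a universal constant $C_1$ with the following property. In the two-sided family, suppose $\theta>0$ and $k\ge C_1\log\frac1{\theta\alpha}$. Then, with probability at least $0.99$,*
$$|\mathbf H_{tt}-T\theta^2|\le\frac{T\theta^2}{100},\qquad\|\mathbf H_{zt}-c_0T\theta w\|\le\frac{T\theta\alpha}{100},\qquad\|\mathbf H_{zz}-c_0T\mathbf I\|\le\frac T{100}.\tag{5}$$

*Proof.* Fix $w$. The matrix $\nabla^2\Phi(x)$ is $T$ times the covariance of $(\theta\sigma,v)$ under $p(x)$. Under this distribution, $\sigma$ has mean $\tanh(\theta t+\Delta)$, where
$$\Delta:=\frac12\sum_i\big(\log\cosh(z_i+w_i)-\log\cosh(z_i-w_i)\big).$$
Set $Y:=\operatorname{sech}^2(\theta t+\Delta)$ and $\beta_i:=\frac12(\tanh(z_i+w_i)-\tanh(z_i-w_i))$. Conditioning on $\sigma$ gives
$$\frac1T\nabla^2\Phi(x)=\begin{pmatrix}\theta^2Y&\theta Y\beta^\top\\ \theta Y\beta&\mathbf D+Y\beta\beta^\top\end{pmatrix}.$$
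Here $\mathbf D$ is diagonal, and $\mathbf D_{ii}$ is a convex combination of $\operatorname{sech}^2(z_i+w_i)$ and $\operatorname{sech}^2(z_i-w_i)$.

We average this identity over a standard Gaussian $(t,z)$. The $i$th term of $\Delta$ is odd in $z_i$ and has magnitude at most $|w_i|$. Hence
$$\mathbb E(1-Y)\le\mathbb E(\theta t+\Delta)^2\le\theta^2+\alpha^2.$$
Since $\operatorname{sech}^2$ is $1$-Lipschitz and bounded by $1$,
$$|\beta_i|\le|w_i|,\qquad|\mathbb E\beta_i-c_0w_i|\le\alpha|w_i|,\qquad|\mathbb E\mathbf D_{ii}-c_0|\le\alpha.$$
It follows that
$$\|\mathbb E[Y\beta]-c_0w\|\le(\theta^2+\alpha^2+\alpha)\alpha,\qquad\|\mathbb E[\mathbf D+Y\beta\beta^\top]-c_0\mathbf I\|\le\alpha+\alpha^2.$$
As $\theta^2+\alpha^2+\alpha\le\frac1{200}$, the matrix $\nabla^2\Phi_1(0)$ satisfies (5) with $200$ in place of $100$.

For $C_1$ large enough, Lemma 2 and Markov's inequality give $\|\mathbf H-\nabla^2\Phi_1(0)\|\le T\theta^2\alpha/200$ with probability at least $0.99$. This proves (5). ∎

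### 3.4 Putting it all together

Corollary 1 and Lemma 3 give a criterion that we use twice.

**Observation 1.** *In the setting of Lemma 3, suppose that whenever (5) holds, every correct answer to a problem can be converted, without further queries, into $\widehat w$ with $\|\widehat w-w\|\le\alpha/6$. Then solving that problem with probability $\frac23$ requires more than $k/(32\alpha^2)$ queries.*

*Proof.* The resulting estimate has error greater than $\alpha/6$ with probability at most $\frac13+0.01<0.35$. Now apply Corollary 1. ∎

**Proof of the lower bound in Theorem 1.** Use the two-sided family with
$$m:=\min\{d,\lfloor10^{-20}\kappa^2\rfloor\},\qquad\theta^2:=\frac\lambda T=\frac{\sqrt m}\kappa,\qquad\alpha:=100\eta\theta.$$
Then $\theta\le10^{-5}$, $\alpha\le10^{-3}$ and $\theta\alpha\ge\eta/\kappa$. For $C$ large enough, Lemma 3 applies.

Let $u$ be the unit vector in the $t$ direction. Under (5), $\|u\|_{\mathbf K}^2\le2.01\lambda$. A correct answer $y$ therefore satisfies $\|y-\mathbf Hu\|\le2\eta\lambda=T\theta\alpha/50$. Setting $\widehat w:=y_z/(c_0T\theta)$, we get
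$$\|\widehat w-w\|\le\frac1{c_0}\Big(\frac\alpha{50}+\frac\alpha{100}\Big)\le\frac\alpha6.$$
By Observation 1, the number of queries exceeds
$$\frac k{32\alpha^2}=\Omega\Big(\frac{\kappa\sqrt m}{\eta^2}\Big)=\Omega\Big(\frac{\kappa\min\{\kappa,\sqrt d\}}{\eta^2}\Big).\qquad∎$$

**Proof of the lower bound in Theorem 2.** Use the two-sided family with
$$m:=\min\{d,\lfloor\kappa^2\rfloor\},\qquad\theta:=\tfrac1{20},\qquad\alpha:=10^5\eta,$$
and choose $\eta_0$ so that $\alpha\le\frac1{500}$. Then $\lambda\le T$, and Lemma 3 applies. The matrix $\mathbf K$ is block diagonal with respect to the first $m$ coordinates and the rest, so we may discard the remaining coordinates of the answer.

Assume (5). On $\mathbb R^m$,
$$\mathbf K\succeq(0.99\,T\theta^2-1.01\,T\theta\alpha)\,\mathbf I\succeq\frac T{500}\mathbf I,\qquad\mathbf K_{tt}\le2T.$$
Let $b$ be the unit vector in the $t$ direction, and write $x^\star=\mathbf K^{-1}b=(t^\star,z^\star)$. Then $\|x^\star\|_{\mathbf K}^2=t^\star\ge1/\mathbf K_{tt}\ge1/(2T)$. A correct answer $x=(t,z)$ thus obeys
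$$\|x-x^\star\|\le\eta\sqrt{500\,t^\star/T}\le32\eta\,t^\star.\tag{6}$$

We first recover $w$ from the exact solution. Set $M:=(\lambda+c_0T)/(c_0T\theta)\in[20,60]$ and $w^\star:=-Mz^\star/t^\star$. The $z$ block of $\mathbf Kx^\star=b$ reads $(\lambda\mathbf I+\mathbf H_{zz})z^\star=-\mathbf H_{zt}t^\star$. Hence
$$w^\star=(\mathbf I+\mathbf E)^{-1}(w+\zeta),\qquad\mathbf E:=\frac{\mathbf H_{zz}-c_0T\mathbf I}{\lambda+c_0T},\qquad\zeta:=\frac{\mathbf H_{zt}}{c_0T\theta}-w.$$
By (5), $\|\mathbf E\|\le0.02$ and $\|\zeta\|\le0.02\alpha$. So $\|w^\star-w\|\le\alpha/20$, and in particular $\|z^\star/t^\star\|\le1$.

For the approximate solution, (6) gives $t\ge t^\star/2$ and
$$\Big\|\frac zt-\frac{z^\star}{t^\star}\Big\|\le\frac{\|z-z^\star\|+|t-t^\star|}t\le128\eta.$$
Therefore $\widehat w:=-Mz/t$ satisfies $\|\widehat w-w\|\le\alpha/20+7680\eta\le\alpha/6$. Observation 1 gives the lower bound $k/(32\alpha^2)=\Omega(\min\{\kappa^2,d\}/\eta^2)$. ∎

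**Proof of Theorem 3.** Use the one-sided family with
$$m:=\lfloor\kappa^2\rfloor,\qquad\theta:=0,\qquad\alpha:=100\sqrt{\phi/\lambda}.$$
Then $\lambda\le T\le2\lambda$. For $c$ small enough, $\alpha\le r/500\le\frac1{500}$.

Let $\psi(y):=\mathbb E\tanh(y+G)$. This function is odd and increasing, with $\psi'(0)=c_0$ and $|\psi'''|\le2$. Hence $|\psi(y)-c_0y|\le|y|^3/3$.

The minimizer $x^\circ$ of $\Phi_1+\frac\lambda2\|\cdot\|^2$ is supported on the $z$ coordinates and satisfies
$$T\psi(z_i^\circ+w_i)+\lambda z_i^\circ=0.$$
So $z_i^\circ$ lies between $0$ and $-w_i$, and $\|x^\circ\|\le\alpha\le r$. With $M:=1+\lambda/(c_0T)\le3$, the same equation gives $\|w+Mz^\circ\|\le\alpha^3$.

Let $F:=f_1+\frac\lambda2\|\cdot\|^2$ and $\zeta:=\nabla F(x^\circ)=\nabla f_1(x^\circ)-\nabla\Phi_1(x^\circ)$. Strong convexity implies
$$F(x)-F(x^\circ)\ge\frac\lambda4\|x-x^\circ\|^2-\frac{\|\zeta\|^2}\lambda.$$
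Since $x^\circ$ is feasible, the oracle's output $x$ has $\mathbb E[F(x)-F(x^\circ)]\le\phi$. The point $x^\circ$ depends only on $w$, so Lemma 2 applies and yields
$$\mathbb E\|x-x^\circ\|^2\le\frac{4\phi}\lambda+16C_0e^{-k/C_0}.$$

Set $\widehat w:=-Mz$, where $z$ is the $z$ block of $x$. For $C$ large enough,
$$\mathbb E\|\widehat w-w\|^2\le18\,\mathbb E\|x-x^\circ\|^2+2\alpha^6\le0.0072\alpha^2+288C_0e^{-k/C_0}+2\alpha^6<0.01\alpha^2.$$
With at most $k/(32\alpha^2)$ queries, Corollary 1 would force a mean squared error of at least $0.35\alpha^2/32>0.01\alpha^2$. So the oracle needs more than $k/(32\alpha^2)=\Omega(1/(\lambda\phi))$ queries. Undoing the normalization gives the theorem. ∎

## 4 Upper bounds from importance sampling

We now return to an arbitrary convex $1$-Lipschitz function $f$. Section 4.1 proves the convexity inequality behind our sampler, Section 4.2 analyzes the estimator, and Section 4.3 derives the upper bounds.

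### 4.1 Detecting gradient differences along an arc

For $\xi,\xi'\in\mathbb R^d$ and $s\in[0,1]$, define
$$x(s):=\xi\cos s+\xi'\sin s,\qquad R:=\sqrt{\|\xi\|^2+\|\xi'\|^2},\qquad A(s):=\langle g(x(s)),\dot x(s)\rangle+2Rs.$$
One query evaluates $A(s)$. For every $s$, we have $\|x(s)\|^2+\|\dot x(s)\|^2=R^2$.

**Lemma 4.** *Let $0\le s<s+\delta\le1$, and let $y\in\mathbb R^d$ be arbitrary. Write $x=x(s)$, $D:=g(y)-g(x)$ and $B:=\langle D,y-x\rangle$. Then*
$$A(s+\delta)-A(s)\ge R\delta+\langle D,\dot x(s)\rangle-\frac B\delta.$$

*Proof.* Let $x^+:=x(s+\delta)$. Since $\|\ddot x\|\le R$, the vector $x^+-x$ is within $R\delta^2/2$ of both $\delta\dot x(s)$ and $\delta\dot x(s+\delta)$. The subgradient inequality at $x^+$ gives
$$f(x^+)-f(x)\le\delta\langle g(x^+),\dot x(s+\delta)\rangle+\frac{R\delta^2}2.$$
The subgradient inequalities at $y$ and at $x$ give
$$\begin{aligned}f(x^+)-f(x)&\ge\langle g(y),x^+-y\rangle+\langle g(x),y-x\rangle\\&=\langle g(y),x^+-x\rangle-B\ \ge\ \delta\langle g(x)+D,\dot x(s)\rangle-B-\frac{R\delta^2}2.\end{aligned}$$
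Combine the two displays and divide by $\delta$. ∎

Taking $y=x$ shows that $A$ is strictly increasing when $R>0$. For an interval $I=[s_1,s_2]$, define its mass as $\mu(I):=A(s_2)-A(s_1)$. Masses add under bisection, and $\mu([0,1])\le4R$.

### 4.2 An unbiased estimator

Fix a unit vector $u$, and let $J:=\lceil\log_2\kappa\rceil$. For $x\in\mathbb R^d$, put $y:=x-\langle x,u\rangle u$ and define
$$D(x):=g(y)-g(x),\qquad B(x):=\langle D(x),y-x\rangle\ge0.$$
When $x$ is standard Gaussian, $\langle x,u\rangle$ is independent of $y$. Hence (1) gives
$$\mathbb E[-\langle x,u\rangle D(x)]=\mathbf Hu,\qquad\mathbb EB(x)=u^\top\mathbf Hu.\tag{7}$$

Define the *level* $\ell(x)$ as the largest $j\in\{1,\dots,J\}$ with $4B(x)\le2^{-j}\|D(x)\|$. If there is no such $j$, set $\ell(x)=0$. The level is the scale at which Lemma 4 can detect $D(x)$. By maximality,
$$\ell(x)<J\quad\Longrightarrow\quad2^{-\ell(x)}\|D(x)\|\le8B(x).\tag{8}$$
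Finally, let $p:=\frac12\Pr[G\ge1]$, where $G\sim\mathcal N(0,1)$.

> **Algorithm 1: $\mathsf{ProductSample}(u)$**
>
> 1. Independently draw $\xi,\xi'\sim\mathcal N(0,\mathbf I)$ and a uniform $j\in\{0,\dots,J\}$. Set $I\gets[0,1]$.
> 2. Repeat $j$ times: replace $I$ by one of its two halves $I'$, chosen with probability $\mu(I')/\mu(I)$.
> 3. Draw $s$ uniformly from $I$. Set $x\gets x(s)$ and $q\gets2^j\mu(I)/\mu([0,1])$.
> 4. Accept if all of the following hold: $\ell(x)=j$; $s$ lies in the left half of $I$; and $\langle D(x),\dot x(s)\rangle\ge\|D(x)\|$.
> 5. On acceptance, return $Z:=-\frac{J+1}{pq}\langle x,u\rangle D(x)$. Otherwise return $Z:=0$.

We extend the estimator to all $u$ by scaling, with $Z=0$ when $u=0$.

**Proposition 1.** *Algorithm 1 makes at most $J+4$ queries, and its output satisfies*
$$\mathbb EZ=\mathbf Hu,\qquad\mathbb E\|Z\|^2=O\big(\sqrt d\log^{5/2}(2d\kappa)\big)\,\|u\|_{\mathbf K}^2.$$

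*Proof.* Assume $\|u\|=1$. The algorithm queries two endpoints of the arc, at most $J$ midpoints, and the two points defining $D(x)$.

Given $\xi,\xi',j$, the variable $s$ has density $q_j(s)=2^j\mu(I_j(s))/\mu([0,1])$, where $I_j(s)$ is the dyadic interval of length $2^{-j}$ containing $s$. Let $\mathcal E_j(s)$ denote the acceptance event. For each fixed $s$, the vectors $x=x(s)$ and $\dot x(s)$ are independent standard Gaussians. Below we write $t:=\langle x,u\rangle$ and omit the argument of $D$ and $B$.

*Unbiasedness.* The sampling density cancels the importance weight, so
$$\mathbb EZ=\frac1p\sum_{j=0}^J\int_0^1\mathbb E_{\xi,\xi'}\big[-tD\,\mathbf 1_{\mathcal E_j(s)}\big]\,ds.$$
For each $j$, the position test holds on half of $[0,1]$. Given $x$ with $D\ne0$, the direction test holds with probability $2p$. Thus $\mathbb EZ=\sum_j\mathbb E[-tD\,\mathbf 1\{\ell(x)=j\}]$, which is $\mathbf Hu$ by (7).

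*Second moment.* In the same way,
$$\mathbb E\|Z\|^2=\frac{J+1}{p^2}\sum_{j=0}^J\int_0^1\mathbb E_{\xi,\xi'}\Big[\frac{t^2\|D\|^2}{q_j(s)}\mathbf 1_{\mathcal E_j(s)}\Big]\,ds.\tag{9}$$
Suppose $\mathcal E_j(s)$ holds with $j\ge1$, and let $\delta:=2^{-j-1}$. The position test gives $s+\delta\in I_j(s)$, and the level test gives $B/\delta\le\|D\|/2$. By the direction test and Lemma 4, $\mu(I_j(s))\ge\|D\|/2$. Therefore
$$\frac{\|D\|^2}{q_j(s)}\le8R\,2^{-j}\|D\|\le64RB+16R\,2^{-J},$$
where the last step uses (8) if $j<J$ and $\|D\|\le2$ if $j=J$. If instead $\mathcal E_0(s)$ holds, then $q_0=1$, and (8) gives $\|D\|^2\le2\|D\|\le16B$.

At most one value of $j$ passes the level test, and $2^{-J}\le\lambda$. Hence (9) implies
$$\mathbb E\|Z\|^2=O(J)\cdot\mathbb E\big[t^2(R+1)(B+\lambda)\big].\tag{10}$$

Let $\Lambda:=\log(2d\kappa)$. By Gaussian tail bounds, the event $\{t^2\le4\Lambda,\ R\le\sqrt{2d}+2\sqrt\Lambda\}$ fails with probability at most $3e^{-2\Lambda}$. On this event, $t^2(R+1)=O(\sqrt d\,\Lambda^{3/2})$. By (7), the event contributes $O(\sqrt d\,\Lambda^{3/2})(u^\top\mathbf Hu+\lambda)$ to the expectation in (10).

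On the complement, we use $B\le2|t|$ and Cauchy–Schwarz. The contribution is $O(\sqrt d\,e^{-\Lambda})=O(\lambda)$. Since $J=O(\Lambda)$, the proposition follows. ∎

### 4.3 Proofs of the upper bounds

The one-query estimator $Z=\langle\xi,u\rangle g(\xi)$ of [JST24] is also unbiased, and it satisfies $\mathbb E\|Z\|^2\le\|u\|^2\le\kappa\|u\|_{\mathbf K}^2$. Choose whichever of the two estimators has the smaller bound. We can then draw, with $O(\log\kappa)$ queries, a vector $Z(u)$ such that
$$\mathbb EZ(u)=\mathbf Hu,\qquad\mathbb E\|Z(u)\|^2\le V\|u\|_{\mathbf K}^2,\qquad1\le V=\widetilde O(\min\{\kappa,\sqrt d\}).\tag{11}$$

**Proof of the upper bound in Theorem 1.** Average $\lceil3V\kappa/\eta^2\rceil$ independent copies of $Z(u)$. They can be drawn in parallel, in $O(\log\kappa)$ rounds. The mean squared error is at most $\eta^2\lambda\|u\|_{\mathbf K}^2/3$, and Markov's inequality gives the claim. ∎

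**Proof of the upper bound in Theorem 2.** We apply the standard analysis of stochastic gradient descent with tail averaging. Let $x^\star:=\mathbf K^{-1}b$ and $\gamma:=\eta^2/(24V)$. Starting from $x_0:=0$, iterate
$$x_{i+1}:=x_i-\gamma\big(Z(x_i)+\lambda x_i-b\big),$$
with fresh randomness at every step.

Write $e_i:=x_i-x^\star$. Conditionally on $x_i$, the bounds (11) and $\mathbf K\preceq2\mathbf I$ give
$$\begin{aligned}\mathbb E\|e_{i+1}\|^2&\le\|e_i\|^2-2\gamma\|e_i\|_{\mathbf K}^2+\gamma^2\big(2\|e_i\|_{\mathbf K}^2+V\|x_i\|_{\mathbf K}^2\big)\\&\le\|e_i\|^2-\gamma\|e_i\|_{\mathbf K}^2+2\gamma^2V\|x^\star\|_{\mathbf K}^2.\end{aligned}\tag{12}$$
The second line uses $\|x_i\|_{\mathbf K}^2\le2\|e_i\|_{\mathbf K}^2+2\|x^\star\|_{\mathbf K}^2$ and $\gamma(2+2V)\le1$.

Let $n:=\lceil(\kappa/\gamma)\log(6/\eta^2)\rceil$. Since $\mathbf K\succeq\lambda\mathbf I$, iterating (12) yields
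$$\mathbb E\|e_n\|^2\le\kappa\big(e^{-\gamma\lambda n}+2\gamma V\big)\|x^\star\|_{\mathbf K}^2.$$

Let $\bar x$ be the average of $x_n,\dots,x_{2n-1}$. Summing (12) over these indices, and using convexity and $\gamma n\ge\kappa$, we obtain
$$\mathbb E\|\bar x-x^\star\|_{\mathbf K}^2\le\frac{\mathbb E\|e_n\|^2}{\gamma n}+2\gamma V\|x^\star\|_{\mathbf K}^2\le\big(e^{-\gamma\lambda n}+4\gamma V\big)\|x^\star\|_{\mathbf K}^2\le\frac{\eta^2}3\|x^\star\|_{\mathbf K}^2.$$
By Markov's inequality, $\bar x$ solves Problem 2. The number of queries is $O(n\log\kappa)=\widetilde O(\kappa\min\{\kappa,\sqrt d\}/\eta^2)$. ∎

## References

[ABRW12] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

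[BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[CJJ+23] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.

[Cox72] D. R. Cox. Regression models and life-tables. *J. Royal Stat. Soc. B*, 1972.

[DBW12] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[dH84] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 1984.

[HJ12] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

[JST24] A. Jambulapati, A. Sidford, and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

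[KNP96] C. Katscher, E. Novak, and K. Petras. Quadrature formulas for multivariate convex functions. *J. Complexity*, 1996.

[LSV18] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[NY83] A. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[PY11] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *ICCV*, 2011.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Vai96] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.
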